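\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}
\title{The Shannon Capacity of Triangular Graphs and Complements of Kneser
Graphs up to a Polynomially Small Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Shannon capacity $c(G)$ of a graph $G$ is the exponential growth rate of the
independence numbers of its strong powers. For the complement $T_{n,k}$ of the
Kneser graph it is at most $n/k$, with equality when $k$ divides $n$. For other
large $n$, the best lower bounds have come from cycles and circular graphs, and
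they leave a gap of order $1/\log n$. By prescribing the holes of a packing with
a nonlinear check symbol, we reduce this gap exponentially. For the triangular
graph $T_n=T_{n,2}$ with $n$ odd we show that $c(T_n)=n/2-O((\log n)/n)$, and for
every fixed $k\geq 3$ we show that $c(T_{n,k})=n/k-O(n^{-1/9})$. The first error
term is within a logarithmic factor of the least gap that Lov\'{a}sz's bound
allows for the cycle $C_n$. For $n=2^m-3$ and $d=o(n/\log n)$, we also show that
an optimal packing of $[n]^d$ with combinatorial cubes of side $2$ leaves a
fraction $(1+o(1))/n$ uncovered.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Zero-error communication over a noisy channel is governed by the graph $G$ whose
edges join the symbols that may be confused. A code of length $d$ is an
independent set in the $d$th strong power $G^d$, and the \emph{Shannon
capacity}~\cite{S56} is
$$c(G)=\sup_{d\geq 1}\alpha(G^d)^{\frac1d}.$$

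The best known test case is the odd cycle $C_n$. Lov\'{a}sz~\cite{L79} determined
$c(C_5)$ and proved that, for odd $n\geq 5$,
\begin{equation}
\label{eq:lovasz}
\frac n2-c(C_n)\;\geq\;\frac n2\tan^2\frac{\pi}{2n}\;\geq\;\frac{\pi^2}{8n}.
\end{equation}
Lower bounds on $c(C_n)$ come from packings of cubes of side $2$ in a discrete
torus. Baumert \textit{et al.}~\cite{B71} gave algebraic packings, and Mathew and
\"{O}sterg\r{a}rd~\cite{MO17} found further ones by a computer search with
prescribed symmetries. For later records on short cycles, several of them
obtained recursively, see~\cite{PS19,IRCR26,BPZ26,T26}. For long cycles,
Bohman~\cite{Bo03,Bo05} proved that $n/2-c(C_n)$ tends to $0$.

The search in~\cite{MO17} was preceded by one for a closely related family. Let
$T_{n,k}$ be the graph on the $k$-subsets of $[n]=\{1,\ldots,n\}$ in which two
distinct sets are adjacent if they intersect. This is the complement of the
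Kneser graph, and $T_n=T_{n,2}$ is the \emph{triangular graph}. An independent
set in $T_{n,k}^d$ is a packing of $[n]^d$ with \emph{cubes}
$A_1\times\cdots\times A_d$, where each $A_i$ is an arbitrary $k$-subset of
$[n]$. We call the uncovered points \emph{holes} and write
$$\delta_k(d,n)=1-\Big(\frac kn\Big)^d\alpha(T_{n,k}^d)$$
for the least possible fraction of holes. Comparing volumes gives
$c(T_{n,k})\leq n/k$, with equality if $k$ divides $n$. For $n\geq 2k$,
Lov\'{a}sz's bound is also $n/k$.

The capacity of the Kneser graph itself was found in~\cite{L79}. That of its
complement was studied by Brouwer and Schrijver~\cite{BS79} and, for $k=2$, by
Mathew, \"{O}sterg\r{a}rd and Popa~\cite{MOP13}, who obtained bounds such as
$c(T_7)\geq 35^{1/3}$. To our knowledge it has not been determined for any
$n>2k$ that is not a multiple of $k$.

For large $n$, the strongest lower bounds we know of use only cubes whose sides
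are cyclic intervals. These intervals induce the cycle $C_n$ in $T_n$, and a
circular graph in $T_{n,k}$. Buys, Polak and Zuiddam~\cite{BPZ25} extended
Bohman's theorem to circular graphs. For fixed $k$, their Lemmas~4.5 and~4.6 give
\begin{equation}
\label{eq:old}
\frac nk-c(T_{n,k})=O\Big(\frac1{\log n}\Big).
\end{equation}
The logarithm has a simple cause. If $k\nmid n$, then every axis-parallel line
contains a hole, so $\delta_k(d,n)\geq 1/n$. A packing with $O(1)$ holes per line
in dimension $d$ gives a gap of order $1/d$, and the algebraic packings achieve
this only for $d=O(\log n)$.

In the current work we construct packings with $O(1)$ holes per line, on average,
in a dimension that is polynomial in $n$.

\begin{thm}
\label{thm:tri}
For every odd $n\geq5$,
$$\frac n2-\frac{410\log_2 n}{n}\;\leq\; c(T_n)\;\leq\;\frac n2,$$
and $\delta_2(d,n)\leq 3/n+410\,d\log_2 d/n^2$ for all $d\geq1$. If $n=2^m-3$
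with $m\geq 3$, then
$$\frac1n\;\leq\;\delta_2(d,n)\;\leq\;\frac1n+\frac{65\,d\log_2 d}{n^2}.$$
\end{thm}

\begin{thm}
\label{thm:kne}
Fix $k\geq3$. As $n\to\infty$,
$$c(T_{n,k})=\frac nk-O(n^{-1/9}),$$
and $\delta_k(d,n)=O(n^{-1}+d^2n^{-11/9})$ uniformly in $d$. The implied
constants depend only on $k$.
\end{thm}

These results are asymptotic. They do not improve the bounds for small $n$, and
they do not decide whether $c(T_n)=n/2$. They also give no new bound for cycles,
because the cubes we use have sides that are not intervals.

The starting point is an observation on the packings of Baumert \textit{et al.}:
for $n\equiv1\pmod{2^d}$, their holes are the solutions of one linear equation
modulo $n$. We replace the linear form by a check symbol computed along a binary
tree, with an operation that is close to a group operation. Most of the space can
then be packed without any loss. A small part, of measure about $(\log d)/n$ when
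$k=2$, has to be packed by a second rule, which loses about $1/n$ per coordinate.
It is the product of these two quantities that appears in
Theorem~\ref{thm:tri}.

The paper is organized as follows. In Section~\ref{sec:holes}, packings are
derived from suitable binary operations. Such operations are constructed for
$k=2$ in Section~\ref{sec:two} and for general $k$ in Section~\ref{sec:general}.
In Section~\ref{sec:results}, the theorems are deduced and the bounds are
tabulated.

\section{Prescribing the Holes of a Packing}
\label{sec:holes}

Let $\Sigma$ be a set of $N$ symbols, one of which is denoted by $e$. The
elements of $\Sigma\times\Sigma$ are called \emph{cells}, and a set of cells of
the form $A\times B$ is a \emph{rectangle} with \emph{sides} $A$ and $B$. A binary
operation $\circ$ on $\Sigma$ is \emph{balanced} if every symbol is its value on
exactly $N$ cells. For $Q\subseteq\Sigma$, put
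$$Q^\circ=\{(x,y):x\circ y\in Q\}.$$

\begin{defn}
\label{def:scheme}
An \emph{$(a,\varepsilon)$-scheme} on $\Sigma$ consists of
\begin{itemize}
\item a balanced operation $\circ$;
\item a partition $\cB$ of $\Sigma\setminus\{e\}$ into \emph{common} sets, whose
sizes are multiples of $k$ greater than $k$;
\item a family $\cR$ of $k$-subsets of $\Sigma$, called \emph{rare} sets;
\item for each $Q\in\cB\cup\cR$, a family $\cD(Q)$ of pairwise disjoint rectangles
$A\times B\subseteq Q^\circ$ such that $A\in\cB\cup\cR$ and $k$ divides $|B|$.
\end{itemize}
Call a cell \emph{exceptional} if, for some common $Q$, it lies in a rectangle of
$\cD(Q)$ that has a side not in $\cB$. We require the following.
\begin{enumerate}
\item[(S1)] For every common $Q$, the rectangles of $\cD(Q)$ cover $Q^\circ$.
There are at most $aN$ exceptional cells in total.
\item[(S2)] For every rare $Q$, the rectangles of $\cD(Q)$ cover at least
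$(1-\varepsilon)|Q^\circ|$ cells.
\end{enumerate}
The scheme is \emph{two-sided} if also $B\in\cB\cup\cR$ for all of these
rectangles.
\end{defn}

\begin{thm}
\label{thm:tree}
If there is an $(a,\varepsilon)$-scheme on $N$ symbols, then for all $d\geq 1$,
$$\delta_k(d,N)\leq\frac{1+a\varepsilon d^2}{N}.$$
If the scheme is two-sided, then $d^2$ may be replaced by $d\log_2 d$.
\end{thm}

\begin{proof}
Take a rooted tree with leaves $1,\ldots,d$ in which every internal node has a
left child and a right child. For a two-sided scheme, take a tree of height
$\lceil\log_2 d\rceil$ and put $D=\log_2 d$. Otherwise, take the tree in which
every right child is a leaf and put $D=d$. In both cases there are $d-1$ internal
nodes, each with at most $D$ proper ancestors.

For a point $x\in\Sigma^d$, define a \emph{value} $h_v\in\Sigma$ at every node
$v$. At a leaf $i$ put $h_i=x_i$, and at a node $v$ with left child $u$ and right
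child $w$ put $h_v=h_u\circ h_w$. We call $(h_u,h_w)$ the cell of $v$. If $x$ is
uniformly random, then by induction every value is uniform on $\Sigma$ and every
cell is uniform on $\Sigma\times\Sigma$, because $\circ$ is balanced.

Next we assign \emph{labels} $Q_v\ni h_v$, starting from the root. If the value at
the root is $e$, the point is discarded. Otherwise the root is labelled with the
common set containing its value. Suppose that an internal node $v$, with children
$u$ and $w$, has been labelled. If its cell lies in a rectangle
$A\times B\in\cD(Q_v)$, put $Q_u=A$ and $Q_w=B$. If not, we say that $v$
\emph{fails}; its descendants get no labels, and the point is discarded. By the
choice of the tree, all labels of internal nodes belong to $\cB\cup\cR$, so the
procedure is well defined.

Suppose that $x$ is not discarded, and let $R(x)=Q_1\times\cdots\times Q_d$ be the
product of its leaf labels. Then $x\in R(x)$. Let $x'\in R(x)$. Since
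$Q_u\times Q_w\subseteq Q_v^\circ$ at every internal node, induction from the
leaves shows that the value of $x'$ at each node $v$ lies in $Q_v$. The common
sets are disjoint, and so are the rectangles of each $\cD(Q)$. Induction from the
root therefore shows that $x'$ gets the same labels as $x$. Thus the distinct sets
$R(x)$ partition the points that are not discarded. All their sides have sizes
divisible by $k$, so they can be cut into cubes.

It remains to bound the probability that a uniformly random point is discarded.
The value at the root is $e$ with probability $1/N$. Let $v$ be an internal node.
By (S1), $v$ can fail only if its label is rare. In that case the nearest ancestor
of $v$ with a common label has an exceptional cell. Hence
\begin{equation}
\label{eq:rare}
\Pr(Q_v\in\cR)\leq\frac{aD}{N}.
\end{equation}

Now fix $Q\in\cR$, and fix the coordinates of $x$ at the leaves that are not below
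$v$. The labels of $v$ and its ancestors then depend only on $h_v$. Suppose that
some value $h_v=s$ results in $Q_v=Q$. Then $s\in Q$. Replace $s$ by any other
element of $Q$. Moving up from $v$, we see that the cell of each ancestor stays in
the same rectangle, and so its value stays in its old label. Hence none of these
labels changes. The event $Q_v=Q$ is therefore either empty or equal to the event
$h_v\in Q$. In the latter case, conditional on this event, the cell of $v$ is
uniform on $Q^\circ$. By (S2), $v$ then fails with probability at most
$\varepsilon$.

Together with (\ref{eq:rare}), this shows that $v$ fails with probability at most
$a\varepsilon D/N$. Summing over the internal nodes completes the proof.
\end{proof}

To build schemes we need one planar packing. It is a form of the cyclic packings
in~\cite{B71}, and for $k=2$, $q=4$ it is equivalent to Shannon's code for the
pentagon~\cite{S56}; see Figure~\ref{fig:five}.

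\begin{lem}
\label{lem:cyclic}
Let $k$ divide $q$. For $i\in{\mathbb Z}_{q+1}$ put
$$A_i=\{i+1,\ldots,i+k\},\qquad B_i=\{i-jk:0\leq j<q/k\}.$$
The rectangles $A_i\times B_i$ partition the off-diagonal cells of
${\mathbb Z}_{q+1}^2$. If $0\in B_i$, then $A_i$ is one of the sets
$\{jk+1,\ldots,jk+k\}$ with $0\leq j<q/k$.
\end{lem}

\begin{proof}
Every nonzero difference $x-y$ is uniquely of the form $t+jk$ with $1\leq t\leq k$
and $0\leq j<q/k$. The cell $(x,y)$ then lies in $A_i\times B_i$ exactly for
$i=x-t$. Finally, $0\in B_i$ means that $i=jk$ for some such $j$.
\end{proof}

\begin{figure}[htbp]
\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
  & 3 & 4 & 3 & 4\\\hline
0 &   & 4 & 0 & 4\\\hline
0 & 1 &   & 0 & 1\\\hline
2 & 1 & 2 &   & 1\\\hline
2 & 3 & 2 & 3 &  \\\hline
\end{tabular}
\end{center}
\caption{The rectangles $A_i\times B_i$ for $k=2$ and $q=4$}
\label{fig:five}
\end{figure}

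\section{Schemes for Triangular Graphs}
\label{sec:two}

For $k=2$ we use a Latin square of odd order that differs from the addition table
of ${\mathbb F}_2^m$ in only a bounded number of cells per symbol. It is of the
type known as a singular direct product~\cite{Sade}.

\begin{prop}
\label{prop:two}
Let $k=2$ and $N=2^m-3$ with $m\geq3$. There is a two-sided $(5,13/N)$-scheme on
$N$ symbols.
\end{prop}

\begin{proof}
Let $H$ be a subspace of $V={\mathbb F}_2^m$ with four elements. Put
$\Sigma=(V\setminus H)\cup\{0\}$ and $e=0$. The common sets are the cosets of $H$
other than $H$, and the rare sets are all $2$-subsets of $\Sigma$.

If $x$ and $y$ lie in different common sets, put $x\circ y=x+y$. For each common
set $X$, identify $X\cup\{0\}$ with ${\mathbb Z}_5$ so that $0$ corresponds to $0$,
and let $\circ$ be subtraction in ${\mathbb Z}_5$ on this set. This defines $\circ$
on all cells. The symbol $0$ occurs exactly on the diagonal. A symbol $s\in X$
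occurs five times in $(X\cup\{0\})^2$, and otherwise in the $2^m-8$ cells
$(x,x+s)$ with $x\notin H\cup X$. So $\circ$ is balanced.

Let $Q$ be common. Then $Q^\circ$ consists of the rectangles $X\times Y$ with
$X,Y\in\cB$ and $X+Y=Q$, together with the $20$ off-diagonal cells of
$(Q\cup\{0\})^2$. By Lemma~\ref{lem:cyclic}, these $20$ cells split into five
rectangles with rare sides. This defines $\cD(Q)$. There are $20(N-1)/4<5N$
exceptional cells, so (S1) holds.

Let $Q=\{s,t\}$ be rare. The set $\{(x,y)\in V^2:x+y\in Q\}$ is partitioned into
the $2^{m-1}$ rectangles
$$\{x,\,x+s+t\}\times\{x+s,\,x+t\}.$$
Their first sides partition $V$, and so do their second sides. Hence at most eight
of them have a side that meets $H$. Let $\cD(Q)$ consist of the others. In a cell
$(x,y)$ of such a rectangle we have $x,y\notin H$ and $x+y\in\Sigma$. So either
$x=y$, or $x$ and $y$ lie in different common sets. In both cases
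$x\circ y=x+y\in Q$. These rectangles cover at least $4(2^{m-1}-8)=2N-26$ of the
$2N$ cells of $Q^\circ$, which gives (S2).
\end{proof}

\section{Schemes for General $k$}
\label{sec:general}

Proposition~\ref{prop:two} uses the fact that every pair in ${\mathbb F}_2^m$ is a
coset of a subgroup. For larger $k$, the sets $A_i$ in Lemma~\ref{lem:cyclic} need
not be cosets. We work in a nonabelian group and enlarge each $A_i$ by a set of
bounded size, so that the union can be partitioned into cosets. Passing from a
signed decomposition to a genuine one in this way is the idea of absorption,
familiar from design theory and tiling problems; see, for example,
\cite{K14,GLT19}.

Throughout this section $k\geq 3$ is fixed, and all constants may depend on $k$. A
\emph{$k$-coset} in a finite group is a right coset of a cyclic subgroup of order
$k$. Left and right translates of $k$-cosets are again $k$-cosets. A set is
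\emph{tileable} if it is a disjoint union of $k$-cosets. We identify a subset of a
group with the sum of its elements in the integral group ring.

\begin{lem}
\label{lem:group}
Let $M$ be a sufficiently large multiple of $2k$, and let $\Gamma$ be the
alternating group of degree $M$. Then $k^2$ divides $|\Gamma|$, and the following
hold.
\begin{enumerate}
\item[(i)] For every $g\in\Gamma$, the element $1-g$ is an integer combination of
$k$-cosets.
\item[(ii)] Let $z$ be a uniformly random permutation with $M/k$ cycles of length
$k$. Then $z\in\Gamma$, and $\Pr(z^t=g)\leq|\Gamma|^{-4/9}$ for all $g\in\Gamma$
and all $t\not\equiv0\pmod k$.
\end{enumerate}
\end{lem}

\begin{proof}
The divisibility is clear for large $M$.

(i) The integer combinations of $k$-cosets form a two-sided ideal $L$ of
${\mathbb Z}[\Gamma]$. Let $p\equiv1\pmod k$ be a prime, and let $F$ be the group
of maps $x\mapsto bx+b'$ on ${\mathbb F}_p$ with $b^k=1$. For large $M$ we may
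regard $F$ as a subgroup of $\Gamma$. Let $U\leq F$ be the subgroup of
translations. The $p$ point stabilizers in $F$ are cyclic of order $k$, and their
sum is $p\cdot1+F-U$. Since $F$ is tileable, $p\cdot 1-U\in L$. Multiplying by
$1-u$ with $u\in U$ gives $p(1-u)\in L$.

The set of all $g$ with $p(1-g)\in L$ is a normal subgroup of $\Gamma$, because $L$
is a two-sided ideal and $1-gh=(1-g)+g(1-h)$. It contains $U$, and $\Gamma$ is
simple, so it is all of $\Gamma$. Applying this to two different primes
$p\equiv 1\pmod k$ proves (i).

(ii) The permutation $z$ is even because $M/k$ is even. The power $z^t$ is uniform
on the permutations all of whose cycles have length $l=k/\gcd(t,k)\geq2$. Their
number is
$$\frac{M!}{l^{M/l}(M/l)!}\geq\frac{M!}{2^M(M/2)!}\geq\frac{(M!)^{1/2}}{2^M},$$
which is at least $|\Gamma|^{4/9}$ for large $M$.
\end{proof}

Fix such a group $\Gamma$. For $m\geq1$, let $G=\Gamma^{2m+1}$, with coordinates
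numbered $0,\ldots,2m$, and let $H$ be the normal subgroup supported on coordinate
$0$. Put
$$q=|H|=|\Gamma|,\qquad \rho=|G:H|=|\Gamma|^{2m},\qquad
\sigma=|\Gamma|^{4m/9}=\rho^{2/9}.$$

\begin{lem}
\label{lem:absorb}
There is a constant $C_0$, independent of $m$, with the following property. For
every $k$-subset $A$ of $G$ there is a random set $W\subseteq G$, which is a union
of at most $C_0$ cosets of $H$, such that
\begin{enumerate}
\item[(i)] $\Pr(Y\subseteq W)\leq C_0/\sigma$ for every coset $Y$ of $H$;
\item[(ii)] with probability at least $1-C_0/\sigma$, the set $W$ is disjoint from
$A$ and both $W$ and $A\cup W$ are tileable.
\end{enumerate}
\end{lem}

\begin{proof}
We first find a signed decomposition of $A$. Let $S\subseteq\{0,\ldots,2m\}$
contain a nonzero index. Let $\iota_S:\Gamma\to G$ be the embedding that puts $g$
in the coordinates in $S$ and the identity in the others. Call a $k$-coset
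\emph{admissible} if it has the form $\iota_S(K)x$ for such a set $S$, a cyclic
subgroup $K\leq\Gamma$ of order $k$, and $x\in G$. The elements of an admissible
coset lie in distinct cosets of $H$.

By Lemma~\ref{lem:group}(i), each difference $x-\iota_S(g)x$ is a signed sum of
$O(1)$ admissible cosets. Every element of $G$ is a product of at most
$|\Gamma|+2$ elements $\iota_S(g)$. Indeed, we use one factor for each value
occurring in the coordinates $1,\ldots,2m$, and
$\iota_{\{0,1\}}(g)\,\iota_{\{1\}}(g^{-1})$ for coordinate $0$. By telescoping,
$x-x'$ is a signed sum of $O(1)$ admissible cosets for all $x,x'\in G$. Matching
the elements of $A$ with those of any one admissible coset, we obtain
\begin{equation}
\label{eq:signed}
A=\sum_{C\in\cP}C-\sum_{D\in\cN}D,
\end{equation}
where $\cP$ and $\cN$ are lists of $O(1)$ admissible cosets. Repeated entries are
treated as different members.

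For each $x\in G$, match the members of $\cN$ containing $x$ with distinct members
of $\cP$ containing $x$. By (\ref{eq:signed}) this is possible, and it leaves one
member of $\cP$ unmatched at $x$ if $x\in A$, and none otherwise. Call $(C,D,x)$ a
\emph{link} if $C\in\cP$ and $D\in\cN$ are matched at $x$.

Now choose independent random elements $z_C$ of $G$, one for each member $C$ of
the two lists. For $C\in\cP$, the coordinates $1,\ldots,m$ of $z_C$ are independent
copies of the permutation $z$ in Lemma~\ref{lem:group}(ii), and the other
coordinates are trivial. For members of $\cN$, use the coordinates $m+1,\ldots,2m$
instead. Each $z_C$ has order $k$, and $z_C$ commutes with $z_D$ for $C\in\cP$ and
$D\in\cN$. For $t\not\equiv0\pmod k$, the power $z_C^t$ takes any given value with
probability at most $1/\sigma$.

Let $Z$ consist of the following $O(1)$ points, where $1\leq s,t<k$:
\begin{align*}
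&z_C^{s}\,x &&\text{for each member $C$ of $\cP$ or $\cN$ and each $x\in C$},\\
&z_C^{s}z_D^{t}\,x &&\text{for each link $(C,D,x)$}.
\end{align*}
Put $W=HZ$. Each listed point lies in a given coset of $H$ with probability at
most $1/\sigma$. This proves (i).

Consider two entries $uvx$ and $u'v'x'$ of the list. Here $u,u'$ are the factors
belonging to $\cP$ and $v,v'$ are those belonging to $\cN$, and a missing factor is
read as $1$. If $u=u'$ and $v=v'$ as formal expressions, then $x$ and $x'$ are
different elements of one admissible coset, so the two points lie in different
cosets of $H$. If $u$ and $u'$ are formally different, then the points can lie in
the same coset of $H$ only if $u'^{-1}u$ takes one prescribed value. The element
$u'^{-1}u$ is either a nontrivial power of one $z_C$ or a product of two
independent such powers, so this has probability at most $1/\sigma$. The case of
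$v$ and $v'$ is the same. Consequently, with probability $1-O(1/\sigma)$, the
listed points lie in distinct cosets of $H$, none of which meets $A$. Assume that
this happens.

The set $Z$ is then partitioned by the $k$-cosets
$$z_C^s\,C\quad(C\in\cP),\qquad\qquad
\langle z_C\rangle z_D^t\,x\quad((C,D,x)\text{ a link}),$$
where again $1\leq s,t<k$. The set $A\cup Z$ is partitioned by the $k$-cosets
$$z_D^t\,D\quad(D\in\cN),\qquad\qquad
\langle z_D\rangle z_C^s\,x\quad((C,D,x)\text{ a link}),$$
together with $\langle z_C\rangle x$ for each $x\in A$, where $C$ is the member of
$\cP$ left unmatched at $x$. Finally, $W$ is the disjoint union of the tileable
sets $hZ$ with $h\in H$, one of which is $Z$. So $W$ and $A\cup W$ are tileable.
\end{proof}

\begin{prop}
\label{prop:general}
For all sufficiently large $m$, there is an $(a,\varepsilon)$-scheme on
$N=q(\rho-1)+1$ symbols with $a=O(1)$ and $\varepsilon=O(N^{-2/9})$.
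\end{prop}

\begin{proof}
Let $e$ be the identity of $G$ and put $\Sigma=(G\setminus H)\cup\{e\}$. The common
sets are the cosets of $H$ other than $H$. The rare sets are the $k$-cosets
contained in $\Sigma$.

\medskip\noindent\emph{Step 1: choosing the absorbing sets.}
Each common set $X$ is tileable. So we can identify $X\cup\{e\}$ with
${\mathbb Z}_{q+1}$ in such a way that $e$ corresponds to $0$ and the sets
$\{jk+1,\ldots,jk+k\}$ correspond to $k$-cosets. Lemma~\ref{lem:cyclic} partitions
the off-diagonal cells of $(X\cup\{e\})^2$ into rectangles $A_i\times B_i$. Here
$|A_i|=k$, the size $|B_i|=q/k$ is a multiple of $k$, and $A_i$ is a $k$-coset
whenever $e\in B_i$.

We process the common sets $X$ one at a time. For each $i$ with $e\notin B_i$ we
choose a set $W_i$ as in Lemma~\ref{lem:absorb} for $A=A_i$, and we let $W_X$ be
the union of these sets. It consists of at most $C_1=(q+1)C_0$ cosets of $H$. For
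$Q\in\cB$, let $t_Q$ be the number of sets $X$ processed so far for which
$QX\subseteq W_X$. Call $Q$ \emph{full} if $t_Q\geq\tau=2C_1^2\rho/\sigma$. Since
$\sum_Qt_Q\leq C_1\rho$, there are never more than $\sigma/(2C_1)$ full sets.

When $X$ is processed, choose the sets $W_i$ independently. By
Lemma~\ref{lem:absorb}(i), the probability that $W_X$ contains $QX$ for some full
$Q$ is at most $1/2$. By both parts of the lemma, with probability $1-O(1/\sigma)$
the sets $W_i$ are pairwise disjoint, they avoid $H$ and $X$, and all the sets
$W_i$ and $A_i\cup W_i$ are tileable. For large $m$ we can therefore fix a choice
that has these properties and contains no $QX$ with $Q$ full. At the end,
\begin{equation}
\label{eq:load}
t_Q\leq\tau+1\quad\text{for all }Q\in\cB.
\end{equation}

\medskip\noindent\emph{Step 2: the special cells.}
For $X\in\cB$, let $P_X$ consist of the off-diagonal cells of $(X\cup\{e\})^2$ and
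the cells of $W_X\times X$. The sets $P_X$ are pairwise disjoint, and we call their
cells \emph{special}. There are $O(N)$ special cells. If $e\notin B_i$, then
$B_i\subseteq X$ and
$$(A_i\times B_i)\cup(W_i\times X)
=\big((A_i\cup W_i)\times B_i\big)\cup\big(W_i\times(X\setminus B_i)\big).$$
On the right, both first sides are tileable subsets of $\Sigma$, and both second
sides have sizes divisible by $k$. The rectangles $A_i\times B_i$ with $e\in B_i$
already have this form. So the special cells can be partitioned into
\emph{special rectangles} $A\times B$ with $A\in\cR$ and $|B|=k$.

The other cells of $\Sigma\times\Sigma$ are called \emph{plain}. They are the
diagonal cells and the cells of the \emph{plain blocks} $Y\times X$, where $X$ and
$Y$ are distinct common sets and $Y\not\subseteq W_X$.

\medskip\noindent\emph{Step 3: the operation.}
On plain cells put $x\circ y=xy^{-1}$. Then $e$ occurs $N$ times, on the diagonal.
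For $Q\in\cB$ there are $\rho-2-t_Q$ plain blocks of the form $QX\times X$, and
each of them contains every symbol of $Q$ exactly $q$ times. So each symbol of $Q$
needs $q(1+t_Q)+1$ further cells in order to occur $N$ times.

The total need of $Q$ is a multiple of $q$, and hence of $k^2$. Since there are
$N^2$ cells in all, the needs of all common sets add up to the number of special
cells. Each special rectangle has $k^2$ cells. We can therefore distribute the
special rectangles among the common sets so that every $Q$ receives exactly as many
cells as it needs. Fill the cells received by $Q$ with symbols of $Q$, each symbol
as often as it is needed. The operation is now balanced.

For $Q\in\cB$, let $\cD(Q)$ consist of the plain blocks $QX\times X$ and the special
rectangles given to $Q$. These partition $Q^\circ$, and the exceptional cells are
the special ones. So (S1) holds with $a=O(1)$.

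\medskip\noindent\emph{Step 4: the rare sets.}
Let $Q=Kg\in\cR$. The set $\{(x,y)\in G^2:xy^{-1}\in Q\}$ is partitioned into the
$|G|/k$ rectangles
$$Kgy\times(g^{-1}Kg)y.$$
Let $\cD(Q)$ consist of those that contain only plain cells. They lie in $Q^\circ$,
and their first sides are rare.

For $s\in\Sigma$, consider the $|G|=q\rho$ pairs $(x,y)\in G^2$ with $xy^{-1}=s$.
The number of them that are not plain cells is $q-1$ if $s=e$, and $q(2+t_{Hs})$
otherwise. By (\ref{eq:load}), at most $kq(\tau+3)$ rectangles are left out. So
$\cD(Q)$ covers at least $k|G|-k^3q(\tau+3)$ cells, whereas
$|Q^\circ|=kN\leq k|G|$. Thus (S2) holds with
$$\varepsilon=\frac{k^2q(\tau+3)}{N}=O(1/\sigma)=O(N^{-2/9}).\qedhere$$
\end{proof}

\section{Results}
\label{sec:results}

Two simple observations take us from the schemes to all values of $n$ and to the
capacity.

\begin{lem}
\label{lem:pad}
If $n=rN+lk$ with integers $r\geq1$ and $l\geq0$, then
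$$\delta_k(d,n)\leq\max_{1\leq j\leq d}\delta_k(j,N).$$
\end{lem}

\begin{proof}
Split $[n]$ into $r$ sets of size $N$ and $l$ sets of size $k$. This cuts $[n]^d$
into regions, each a product of $j$ sets of size $N$ and $d-j$ sets of size $k$ for
some $j$. If $j=0$, the region is a cube. Otherwise an optimal packing of $[N]^j$
gives a packing of the region with a fraction $\delta_k(j,N)$ of holes.
\end{proof}

\begin{lem}
\label{lem:cap}
If $\delta=\delta_k(d,n)\leq1/2$, then $n/k-c(T_{n,k})\leq 2n\delta/(kd)$.
\end{lem}

\begin{proof}
We have $c(T_{n,k})\geq(n/k)(1-\delta)^{1/d}$, and
$(1-\delta)^{1/d}\geq\exp(-2\delta/d)\geq1-2\delta/d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tri}]
For $N=2^m-3$ with $m\geq 3$, Theorem~\ref{thm:tree} and
Proposition~\ref{prop:two} give
$$\delta_2(d,N)\leq\frac1N+\frac{65\,d\log_2d}{N^2}.$$
Every axis-parallel line contains a hole, so $\delta_2(d,N)\geq1/N$. This proves
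the last assertion.

For odd $n\geq5$, let $N$ be the largest number of this form with $N\leq n$. Then
$n-N$ is even and $N\geq(n-1)/2\geq2n/5$. Lemma~\ref{lem:pad} gives
$$\delta_2(d,n)\leq\frac{5}{2n}+\frac{407\,d\log_2d}{n^2},$$
which implies the stated bound on $\delta_2(d,n)$.

Now take $d=n$ and put $\delta=\delta_2(n,n)$, so that
$\delta\leq410\log_2n/n$. If $\delta\leq1/2$, then Lemma~\ref{lem:cap} gives
$n/2-c(T_n)\leq\delta$. If $\delta>1/2$, the same inequality follows from
$c(T_n)\geq(n-1)/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kne}]
We may assume that $n$ is large and that $n\equiv r\pmod k$ with $1\leq r<k$. Let
$N$ be the largest number of the form $|\Gamma|^{2m+1}-|\Gamma|+1$ with
$N\leq n/k$. Then $n=O(N)$ and $N\equiv1\pmod k$, so $n-rN$ is a nonnegative
multiple of $k$. By Lemma~\ref{lem:pad}, Theorem~\ref{thm:tree} and
Proposition~\ref{prop:general},
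$$\delta_k(d,n)=O(n^{-1}+d^2n^{-11/9}).$$
For $d=\lfloor n^{1/9}\rfloor$ this is $O(1/n)$, and Lemma~\ref{lem:cap} gives
$n/k-c(T_{n,k})=O(n^{-1/9})$.
\end{proof}

The resulting bounds on the gap between the capacity and the volume bound are
collected in Table~\ref{tab:bounds}.

\begin{table}[htbp]
\begin{center}
\caption{Bounds on the gap for fixed $k$ and large $n$ not divisible by $k$}
\label{tab:bounds}
\begin{tabular}{lccc}\\\hline
Gap & Lower bound & Earlier upper bound & New upper bound\\\hline
$n/2-c(C_n)$ & $\pi^2/(8n)^{\,a}$ & $O(1/\log n)^{\,c}$ & ---\\
$n/2-c(T_n)$ & $0^{\,b}$ & $O(1/\log n)^{\,c}$ & $O((\log n)/n)^{\,d}$\\
$n/k-c(T_{n,k})$, $k\geq3$ & $0^{\,b}$ & $O(1/\log n)^{\,c}$ &
$O(n^{-1/9})^{\,e}$\\\hline
\end{tabular}

\vspace{3mm}
\begin{tabular}{ll}
\multicolumn{2}{@{}l}{Key to Table~\ref{tab:bounds}.}\\
$^a$ & Lov\'{a}sz~\cite{L79}, see (\ref{eq:lovasz})\\
$^b$ & Volume bound\\
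$^c$ & Buys, Polak and Zuiddam~\cite{BPZ25}, see (\ref{eq:old}); for $k=2$ see also
\cite{Bo03,Bo05}\\
$^d$ & Theorem~\ref{thm:tri}\\
$^e$ & Theorem~\ref{thm:kne}
\end{tabular}
\end{center}
\end{table}

Two questions remain. The first is whether $c(T_n)=n/2$ for large odd $n$. By
(\ref{eq:lovasz}), even a gap of $o(1/n)$ would show that $c(T_n)>c(C_n)$ for all
large odd $n$. The second is whether the gap for odd cycles is polynomially small
as well. Theorem~\ref{thm:tri} shows that a proof to the contrary could not rest
only on the parity of the lines or on other properties shared by all combinatorial
cubes. It would have to use the fact that the sides are intervals.

\end{document}
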